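# Dimension-Free Privacy of SGD under Heavy-Tailed Noise: Concentrated Guarantees from Independent Stable Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed noise is added to stochastic gradient descent (SGD) to improve generalization and compressibility. The known privacy guarantees for this algorithm deteriorate with the dimension, and they concern rotationally invariant noise rather than the independent noise used for compression. We prove that, with independent $\alpha$-stable coordinates and $1<\alpha<2$, the last iterate of noisy gradient descent satisfies concentrated differential privacy (DP) on every smooth loss of finite sensitivity. The privacy parameter is $\mathcal O(1/n^2)$ for $n$ data points. At a given training time, it depends on neither the dimension nor the step-size, although the privacy loss of the full trajectory diverges as the step-size vanishes. For convex and strongly convex losses, the bound is optimal up to a constant at every Rényi order. We also obtain explicit, dimension-free and time-uniform guarantees for mini-batch SGD on dissipative non-convex losses, for every block structure of the noise. The main tool is a new inequality between entropy and Fisher information. It also yields a dimension-free Harnack inequality of Gaussian form for equations driven by cylindrical stable processes.

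## 1 Introduction

**Context.** Given a dataset $X=(x_1,\dots,x_n)$, consider minimizing the empirical risk $F(\theta)=\frac1n\sum_i f(\theta,x_i)$ over $\mathbb R^d$ by the recursion

$$\theta_t=\theta_{t-1}-\frac{\eta}{b}\sum_{i\in\Omega_t}\nabla f(\theta_{t-1},x_i)+\sigma\xi_t,\qquad t=1,\dots,k. \tag{1}$$

The batches $\Omega_t$ are independent uniform subsets of size $b$, and the $\xi_t$ are i.i.d. $\alpha$-stable vectors. The initial point is independent of these and of the data. Only $\theta_k$ is released. We write $T=k\eta$ and $\sigma=\sigma_0\eta^{1/\alpha}$, the scaling under which (1) has a continuous-time limit.

For Gaussian noise ($\alpha=2$), neighboring datasets produce outputs whose Rényi divergence of order $q$ is $\mathcal O(q/n^2)$ in the full-batch case. This holds for all $q$ and in every dimension. Hiding the intermediate iterates amplifies privacy (Feldman et al., 2018) and can make the guarantee uniform in time (Chourasia et al., 2021; Altschuler and Talwar, 2022).

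Much less is known for $\alpha<2$. Şimşekli et al. (2024) proved time-uniform $(0,\mathcal O(1/n))$-DP for dissipative losses. Their bound contains a factor $d^{(1+\alpha)/2}$ and two non-explicit constants, and they suggested that heavier tails may weaken the dependence on $d$. Dupuis et al. (2025) obtained Rényi guarantees under finite sensitivity. Without an added Gaussian component, their bounds contain $d^{1-\alpha/2}$ and a further factor that may depend on $(d,T,q)$. Their time-uniform bounds assume a fractional Poincaré inequality.

These guarantees are stated for rotationally invariant noise. Such a vector has a uniformly distributed direction, so none of its coordinates stands out. The compression scheme of Wan et al. (2024), a main motivation for heavy-tailed noise, instead draws the noise independently across neurons or coordinates. This case is harder, because the gradient step mixes coordinates whose large jumps occur at different times.

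**Objective.** We ask whether heavy-tailed noise can give the guarantee that Gaussian noise gives: all Rényi orders, with no dependence on $d$ or $\eta$. Composition cannot do so, since protecting the trajectory costs order $T\eta^{1-2/\alpha}$. Instead, we follow a test function backward in time and charge its Fisher information to the entropy it loses. For independent coordinates, the inequality needed at each step reduces to dimension one. There, the absence of exponential moments is what controls the high Rényi orders.

**Contributions.**

- We prove privacy amplification by iteration for independent stable coordinates, for every $0<\alpha<2$. After $k$ arbitrary nonexpansive steps, an initial displacement $\Delta$ costs at most $C_\alpha q\Delta^2/(\sigma^2k^{2/\alpha})$, for all $q$ and $d$ (Theorem 4).
- We deduce concentrated DP for noisy gradient descent on smooth losses. The bounds are optimal in the convex and strongly convex cases (Theorem 7 and Proposition 9).
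- For dissipative losses, we give time-uniform and dimension-free guarantees without assuming a functional inequality (Theorems 7 and 10). Theorem 10 covers coordinatewise, neuronwise and rotationally invariant noise.
- We identify two limits. Rotationally invariant noise admits no dimension-free concentrated guarantee. For $\alpha<1$, the privacy loss with independent coordinates can grow like $d^{1-\alpha}$ (Proposition 9).

## 2 Technical Background

Throughout, $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ **depend only on $\alpha$** and may change between occurrences.

### 2.1 Differential privacy and Rényi divergences

Let $\mu,\hat\mu$ be the output laws on two datasets that differ in one record. An algorithm is $(\epsilon,\delta)$-DP if $\mu(E)\le e^\epsilon\hat\mu(E)+\delta$ for all such pairs and all events $E$. For $q>1$, let

$$R_q(\mu\|\hat\mu)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\hat\mu}\Big)^q d\hat\mu .$$

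Concentrated DP requires $R_q\le q\kappa^2$ for all $q>1$. It implies $(\kappa^2+2\kappa\sqrt{\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ (Bun and Steinke, 2016).

The divergence $R_q$ dominates the Kullback–Leibler divergence, is additive over products, and obeys data processing. It is also jointly quasi-convex and weakly lower semicontinuous (van Erven and Harremoës, 2014).

We bound $R_q$ along a path of measures, using the varying-exponent argument of Arnaudon et al. (2009).

**Lemma 1.** *Let $\mu_s$, $s\in[0,1]$, have positive densities that are continuously differentiable in $s$, with uniformly bounded scores $Z^s=\partial_s\log(d\mu_s/dx)$. Suppose that $\log\mu_s(e^{\lambda Z^s})\le\lambda^2\kappa^2$ for all $s$ and all $|\lambda|\le q$. Then $R_q(\mu_0\|\mu_1)\le q\kappa^2$.*

### 2.2 Stable distributions

Fix $0<\alpha<2$ and a partition of $\{1,\dots,d\}$ into blocks. Let $S>0$ have Laplace transform $\mathbb Ee^{-\lambda S}=e^{-\lambda^{\alpha/2}}$. Our noise is

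$$\xi=(\sqrt{2S_i}\,\mathsf N_i)_{i\le d},$$

where $\mathsf N$ is a standard Gaussian vector independent of $(S_i)$. The $S_i$ are copies of $S$ that coincide within each block and are independent across blocks.

Each coordinate has characteristic function $e^{-|u|^\alpha}$. A single block gives *rotationally invariant* noise. Singleton blocks give *coordinatewise* noise, also called cylindrical noise.

For every partition, $\xi$ has a smooth positive density whose logarithmic gradient is bounded, with a bound depending on $d$. The density $\varphi$ of one coordinate is even and satisfies

$$c\le(1+|x|)^{1+\alpha}\varphi(x)\le C,\qquad|\varphi'(x)|\le\frac{C\varphi(x)}{1+|x|}. \tag{2}$$

For these facts, see Blumenthal and Getoor (1960) and Bogdan and Jakubowski (2007). Integrating the Laplace transform against $\lambda^{u-1}/\Gamma(u)$ gives

$$\mathbb ES^{-u}=\frac{\Gamma(1+2u/\alpha)}{\Gamma(1+u)},\qquad u>0. \tag{3}$$

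## 3 Main Assumptions

**Assumption 1.** Each $\nabla f(\cdot,x)$ is $L$-Lipschitz, and $\eta\le1/(3L)$.

**Assumption 2.** For all $\theta,x,x'$, we have $|\nabla f(\theta,x)-\nabla f(\theta,x')|\le G$.

Assumption 2 permits unbounded gradients. For example, it holds without clipping for $\ell_2$-regularized logistic regression on bounded data. Theorem 10(c) relaxes it to linear growth.

For time-uniform results on non-convex losses, we use the dissipativity condition of Şimşekli et al. (2024).

**Assumption 3.** There are $m>0$ and $K\ge0$ such that $\eta\le m/L^2$ and, for all $\theta,\theta',x$,

$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge m|\theta-\theta'|^2-K.$$

Assumptions 1 and 3 together imply $m\le L$.

## 4 Privacy of Noisy Gradient Descent

We begin with gradient descent (GD), the case $b=n$. The argument has three parts: an inequality for one noise vector, its propagation along the iteration, and a forgetting estimate.

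**An inequality for one noise vector.** Put $\Phi_1(x)=x\log x$ and $\Phi_r(x)=x^r/(r(r-1))$ for $1<r\le2$. Define

$$\mathrm{Ent}_r(Y)=\mathbb E\Phi_r(Y)-\Phi_r(\mathbb EY),\qquad J_r(x,y)=x^{r-2}|y|^2 .$$

For $1\le r\le2$, the function $J_r$ is jointly convex on $x>0$.

**Lemma 2.** *There is $c_0=c_0(\alpha)>0$ with the following property. Let $g$ be bounded and Lipschitz with $\inf g>0$, and evaluate $g$ and $\nabla g$ at $\xi$. For every $\rho\ge0$,*

$$\big(\rho+c_0(1+\rho)^{1-\alpha/2}\big)\,J_r(\mathbb Eg,\mathbb E\nabla g)\le\rho\,\mathbb EJ_r(g,\nabla g)+A_r\,\mathrm{Ent}_r(g) \tag{4}$$

*holds in each of these cases:*

*(a) the noise is coordinatewise, $r=1$ and $A_1=1$;*

*(b) the partition is arbitrary, $1<r\le2$ and $A_r=(r-1)^{1-2/\alpha}$.*

Jensen's inequality alone gives the coefficient $\rho$ on the left, and Gaussian noise improves it by a constant. Stable noise improves it by an amount that grows with $\rho$, which produces the rate $k^{-2/\alpha}$.

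Part (a) is the central statement. It is not a limit of (b), since $A_r\to\infty$ as $r\downarrow1$. Its proof uses the fact that no exponential function is integrable against $\varphi$. This forces the logarithmic slope of $g$ to fluctuate whenever its mean is nonzero.

**Propagation along the iteration.** Consider any recursion

$$y_t=\psi_t(\theta_{t-1}),\qquad\theta_t=y_t+\sigma\xi_t, \tag{5}$$

whose maps are deterministic and $\Lambda$-Lipschitz, with $0<\Lambda\le\sqrt2$. Set

$$N=\frac1{(\Lambda^2-1)_+}\in[1,\infty],\qquad j_t=\min(k-t+1,N),\qquad\lambda_t=\min(1,\Lambda)^{(k-t)/2}.$$

For a bounded measurable $h$, define

$$h_k=h,\qquad g_t(y)=\mathbb Eh_t(y+\sigma\xi),\qquad h_{t-1}=g_t\circ\psi_t .$$

Finally, let $\nu=1/2$ for coordinatewise noise and $\nu=1/\alpha$ otherwise.

**Lemma 3.** *Suppose $\inf h>0$. In either case of Lemma 2, put $I_t=\mathbb EJ_r(g_t(y_t),\nabla g_t(y_t))$ and $\mathcal E=A_r\sigma^{-2}\mathrm{Ent}_r(h(\theta_k))$. Then*

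$$\sum_{t=1}^kj_t^{2/\alpha-1}I_t\le C\mathcal E,\qquad I_t\le C\lambda_t^2j_t^{-2/\alpha}\mathcal E . \tag{6}$$

*Moreover, if $\sup h\le e^\ell\inf h$ with $\ell\ge1$, then*

$$\|\nabla\log g_t\|_\infty\le\frac{C\ell^\nu\lambda_t}{\sigma j_t^{1/\alpha}}. \tag{7}$$

**Theorem 4.** *Run (5) with $\Lambda$-Lipschitz maps $\psi_t$ and $\hat\psi_t$ from the same initial law. Suppose $\sup_\theta|\psi_t(\theta)-\hat\psi_t(\theta)|\le\Delta_t$, and let*

$$\kappa^2=\frac1{\sigma^2}\min\Big\{\sum_t\Delta_t^2j_t^{1-2/\alpha},\ \Big(\sum_t\Delta_t\lambda_tj_t^{-1/\alpha}\Big)^2\Big\}. \tag{8}$$

*(a) For coordinatewise noise and $0<\alpha<2$,*

$$R_q(\theta_k\|\hat\theta_k)\le Cq\kappa^2\qquad\text{for all }q>1 .$$

*(b) For any partition and $1\le\alpha<2$, the same bound holds whenever $q\kappa\le c$.*

The maps need not be smooth, separable or of gradient type, so projections and clipped gradients are allowed. Since $C$ does not depend on the step-size, the theorem passes to continuous time.

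**Corollary 5.** *Let $0<\alpha<2$, and let $P_T$ be the semigroup of $d\Theta_t=\mathsf b(\Theta_t)\,dt+\sigma_0\,d\mathsf L_t$, where $\mathsf L$ has independent standard symmetric $\alpha$-stable coordinates. Suppose that $\mathsf b$ is Lipschitz and that $\langle\mathsf b(x)-\mathsf b(y),x-y\rangle\le\lambda|x-y|^2$ for some $\lambda\ge0$. Then, for all $p>1$ and all bounded measurable $h\ge0$,*

$$(P_Th(x))^p\le P_T(h^p)(y)\,\exp\left(\frac{Cp\,|x-y|^2}{(p-1)\,\sigma_0^2\min(T,1/\lambda)^{2/\alpha}}\right).$$

This has the form of the Harnack inequality of Wang (1997) for diffusions, with time raised to the power $2/\alpha$.

**Forgetting under dissipativity.** For $1<\alpha<2$ and a sufficiently large $C_1=C_1(\alpha)$, define

$$\varsigma=\frac{\sigma_0}{L^{1/\alpha}},\qquad\tau=\frac1m\exp\bigg(C_1\Big(1+\frac{\sqrt{K/m}}{\varsigma}\Big)^{\frac1{1-\nu}}\bigg),\qquad\zeta=\frac{G\tau}{n\varsigma}. \tag{9}$$

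None of these quantities involves $d$, $k$ or $\eta$.

**Lemma 6.** *Let $1<\alpha<2$ and let Assumptions 1 and 3 hold. Suppose each $\psi_t$ is a gradient step on a convex combination of the losses, and take $\Lambda^2=1+3\eta L$. If $0\le h\le1$, then*

$$\|\nabla g_t\|_\infty\le\frac{Ce^{-\eta(k-t+1)/\tau}}{\sigma j_t^{1/\alpha}}.$$

**Privacy guarantee for noisy GD.** We can now state the main privacy result.

**Theorem 7.** *Let $1<\alpha<2$ and $b=n$. Suppose that the noise is coordinatewise and that Assumptions 1 and 2 hold. The outputs on any two neighboring datasets satisfy the following bounds.*

*(a) For all $q>1$,*

$$R_q\le\frac{CqG^2}{n^2\sigma_0^2}\big(T^{2-2/\alpha}+TL^{2/\alpha-1}\big).$$

*(b) If the losses are $m$-strongly convex with $m\ge0$, then for all $q>1$,*

$$R_q\le\frac{CqG^2}{n^2\sigma_0^2}\min(T,1/m)^{2-2/\alpha}.$$

*(c) Under Assumption 3, $R_q\le Cq\zeta^2$ for every $k$ and all $1<q\le c/\zeta$.*

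*For any other partition, the bounds in (a) and (b), written as $Cq\kappa^2$, hold whenever $q\kappa\le c$.*

These bounds are compatible with dimension-free accuracy.

**Corollary 8.** *Let $1<\alpha<2$ and $f(\theta,(a,y))=\phi(\langle a,\theta\rangle,y)$, where $\|a\|_\alpha\le1$ and $\phi(\cdot,y)$ is convex, $1$-Lipschitz and $L$-smooth. Fix $D,\kappa>0$. Run GD with coordinatewise noise from $0$, and release the iterate $\bar\theta$ at a uniformly random time in $\{0,\dots,k-1\}$. For suitable $k,\eta,\sigma_0$, we have $R_q\le q\kappa^2$ for all $q>1$ and*

$$\mathbb EF(\bar\theta)-\min_{|\theta|\le D}F(\theta)\le\frac{CD}{\sqrt{n\kappa}} .$$

This matches the dimension-independent privacy term known for Lipschitz generalized linear models (Arora et al., 2022), under a stronger normalization of the features.

### 4.1 Sharpness

**Proposition 9.**

*(a) Fix $n,k,q,G,\sigma_0,m,\eta$ with $0\le\eta m\le1/3$. There are quadratic losses for which the bound of Theorem 7(b) is attained, up to a factor $c$, as $d\to\infty$.*

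*(b) For rotationally invariant noise and $v>0$, let $\bar R_q=\sup_dR_q(\xi+ve_1\|\xi)$. Then $\bar R_q/q\to\infty$ as $q\to\infty$. If $\alpha<1$, then $\bar R_q=\infty$ for every $q>1$.*

*(c) Let $\alpha<1$, $\sigma_0=1$ and $\eta=d^{-\alpha/2}$, with coordinatewise noise. There is a loss with $G=L=1$ and a pair of neighboring datasets for which noisy GD has $R_q\ge c\,d^{1-\alpha}/n^2$, for all $k\ge2$ and $q>1$.*

Part (b) shows that Theorem 4(a) is false for rotationally invariant noise, already after one step. Part (c) shows that Theorem 7(a) is false for $\alpha<1$.

## 5 Privacy of Noisy Stochastic Gradient Descent

Estimate (7) is preserved by averaging over future batches. It therefore combines with the usual subsampling argument (see Balle et al., 2018).

**Theorem 10.** *Let $1<\alpha<2$, take any partition, and suppose Assumption 1 holds. For $\delta\in(0,1)$, put $\ell=\log(e/\delta)$. In (a) and (b), suppose also that Assumption 2 holds, that $b\sigma\ge C\eta G\ell^\nu$, and that the stated $\epsilon$ is at most $1/2$.*

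*(a) For $m$-strongly convex losses with $m\ge0$, the output of (1) is $(\epsilon,\delta)$-DP with*

$$\epsilon=\frac{CG}{n\sigma_0}\min(T,1/m)^{1-1/\alpha}\,\ell^\nu .$$

*(b) Under Assumption 3, the output is $(\epsilon,\delta)$-DP for every $k$, with $\epsilon=C\zeta\ell^{1+\nu}$.*

*(c) Suppose Assumption 3 holds, $|\nabla f(0,x)|\le B$, and $|\nabla f(\theta,x)-\nabla f(\theta,x')|\le G(1+|\theta|)$. For every $k$, $b$ and $\sigma>0$, the output is $(0,\delta')$-DP with*

$$\delta'=C\zeta\Big(1+\mathbb E|\theta_0|+\sqrt{K/m}+\frac{B+L\varsigma\,\mathbb E|\xi|}{m}\Big).$$

*Here $\mathbb E|\xi|\le Cd^{1/\alpha}$ for every partition, and $\mathbb E|\xi|\le C\sqrt d$ for a single block.*

### 5.1 Comparison to prior work

Theorem 10(c) includes the heavy-tailed setting of Şimşekli et al. (2024), up to a constant in the step-size restriction. It replaces $d^{(1+\alpha)/2}$ by $\sqrt d$ and makes the dependence on the loss and the noise scale explicit. Under finite sensitivity, part (b) removes the dimension altogether and permits $\delta\ll1/n$.

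Compared with the pure-jump bounds of Dupuis et al. (2025), Theorem 7 has no dimension factor, no uncontrolled factor and no Poincaré hypothesis. Its last sentence covers their noise model.

The method of Feldman et al. (2018) applies to general noise, but it adds up the costs of deterministic shifts. For stable noise it gives the rate $1/k$ rather than $k^{-2/\alpha}$.

In stochastic analysis, Wang and Wang (2014) proved Harnack inequalities for rotationally invariant noise by conditioning on the subordinator. The case of Theorem 4(b) with one block and only an initial displacement is essentially a discrete version of their result. For cylindrical noise, the Harnack inequalities of Wang and Zhang (2015) and the gradient estimates of Dang and Zhu (2024) have dimension-dependent constants. Priola and Zabczyk (2011) obtained dimension-free gradient estimates for bounded Lipschitz perturbations of a diagonal linear drift, with $\alpha>1$. To our knowledge, Lemma 2(a), Theorem 4(a) and Corollary 5 are new.

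Several ingredients of our proofs are classical. We use semigroup interpolation for reverse logarithmic Sobolev inequalities (Bakry and Ledoux, 2006), $\Phi$-entropies (Chafaï, 2004), and superadditivity of Fisher information (Carlen, 1991). Lemma 6 adapts the weighted-norm argument of Hairer and Mattingly (2011).

## 6 Conclusion

Independent stable coordinates give the last iterate a concentrated privacy guarantee of the same form as Gaussian noise, uniformly in the dimension and the step-size. Rotationally invariant stable noise does not.

The results have several limitations. The time $\tau$ is exponential in the non-convexity parameter, and Theorem 7(c) covers Rényi orders only up to a multiple of $n$. With unbounded sensitivity we prove only a total variation guarantee. Coordinatewise noise also has Euclidean size $d^{1/\alpha}$ rather than $\sqrt d$, so equal privacy does not imply equal accuracy on every problem. Whether Theorem 7(a) holds at $\alpha=1$ is left open.

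## Appendix

- Appendix A proves the results of Section 4.
- Appendix B proves the result of Section 5.
- Appendix C proves Lemma 1.

## A Proofs of the Results of Section 4

### A.1 Proof of Lemma 2(a)

By homogeneity, assume $\mathbb Eg=1$. We first treat $d=1$. Write $\mathbb E_g$ for expectation under the density $g\varphi$, and set

$$v=g'/g,\qquad a=\mathbb E_gv=\mathbb Eg',\qquad V=\mathbb E_g(v-a)^2,\qquad H=\mathbb E[g\log g].$$

Then (4) is equivalent to

$$c_0(1+\rho)^{1-\alpha/2}a^2\le\rho V+H. \tag{10}$$

For a $C^1$ function $w$, put $\mathcal Dw=-(w\varphi)'/\varphi$. If $w$ and $\mathcal Dw$ are bounded, integration by parts gives

$$\mathbb E_g[wv]=\mathbb E_g[\mathcal Dw]=\mathbb E[(g-1)\mathcal Dw]. \tag{11}$$

Taking $w=1$ and using (2) and Pinsker's inequality gives $a^2\le CH$. This proves (10) for $\rho\le1$. From now on, let $\rho=z^2$ with $z\ge1$. We must show

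$$z^{2-\alpha}a^2\le C(z^2V+H). \tag{12}$$

*Step 1: the slope must fluctuate.* We claim that, for $a\ne0$,

$$V\ge\frac{c\,a^2}{1+|a|^{-\alpha}}. \tag{13}$$

By reflection, assume $a>0$. Define

$$W(x)=\int_0^\infty e^{-ay/2}\varphi(x-y)\,dy,\qquad\text{so that}\qquad W'+\tfrac a2W=\varphi .$$

If $|x|\le1$ or $y\le|x|/2$, then (2) gives $\varphi(x-y)\le C\varphi(x)$. This part of the integral is at most $C\varphi(x)/a$. For $|x|>1$, the remaining part is at most $e^{-a|x|/4}\le Ca^{-1-\alpha}\varphi(x)$. Hence

$$W\le M\varphi,\qquad M=C(a^{-1}+a^{-1-\alpha}).$$

The function $w=aW/(M\varphi)$ takes values in $[0,a]$ and satisfies $\mathcal Dw=-a/M+aw/2$. By (11),

$$0\le\mathbb E_g(v-a+w)^2=V-\frac{2a}M+\mathbb E_g[w^2-aw]\le V-\frac{2a}M .$$

This proves (13).

*Step 2: small entropy.* Now take $w(x)=x^2/(z^2+x^2)$. By (2),

$$\omega:=\mathbb Ew\ge cz^{-\alpha},\qquad|\mathcal Dw|\le|w'|+\frac{Cw}{1+|x|}\le\frac{C\sqrt w}z .$$

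Suppose $H\le\omega/4$, and put $\omega_g=\mathbb E_gw$. The Hellinger bound $\mathbb E(\sqrt g-1)^2\le H$ and the triangle inequality in $L^2$ give

$$\sqrt{\omega_g}\ge\sqrt\omega-\sqrt H\ge\sqrt\omega/2 .$$

By (11), $a\omega_g=\mathbb E[(g-1)\mathcal Dw]-\mathbb E_g[w(v-a)]$. Factor $g-1=(\sqrt g-1)(\sqrt g+1)$ and apply Cauchy–Schwarz to both terms, using $w^2\le w$. We get

$$|a|\,\omega_g\le\frac Cz\sqrt H\,(\sqrt{\omega_g}+\sqrt\omega)+\sqrt{\omega_gV}.$$

Therefore $z^2\omega a^2\le C(H+z^2V)$, which gives (12).

*Step 3: large entropy.* Suppose $H>\omega/4$. If $|a|\le1/z$, then $z^{2-\alpha}a^2\le z^{-\alpha}\le CH$. If $|a|>1/z$, then (13) gives $z^{2-\alpha}a^2\le Cz^2V$. This completes the case $d=1$.

*Step 4: tensorization.* For general $d$, let $g_i$ be the function of one variable obtained by integrating out all coordinates except the $i$-th. By independence, $g_i'$ is the conditional expectation of $\partial_ig$ given that coordinate. Jensen's inequality then gives

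$$\mathbb Eg_i'=\mathbb E\partial_ig,\qquad\mathbb E\frac{(g_i')^2}{g_i}\le\mathbb E\frac{(\partial_ig)^2}g .$$

The product $\prod_ig_i$ is a probability density with respect to the law of $\xi$. Hence

$$\mathrm{Ent}_1(g)-\sum_i\mathrm{Ent}_1(g_i)=\mathbb E\Big[g\log\frac g{\prod_ig_i}\Big]\ge0 .$$

Summing the one-dimensional inequalities (4) for $g_1,\dots,g_d$ finishes the proof. ∎

### A.2 Proof of Lemma 2(b)

Put $u=1/(r-1)\ge1$, so that $A_r=u^{2/\alpha-1}$, and let $s=\rho/A_r$. Let $\bar g$ and $a_i$ be the conditional expectations of $g$ and $\partial_ig$ given $(S_1,\dots,S_d)$.

Conditionally on these variables, $\xi$ is the value at time one of a Brownian motion with covariance $2\,\mathrm{diag}(S_i)$. Let $(\mathcal F_t)$ be its filtration. By Itô's formula, the conditional $\Phi_r$-entropy of $g$ equals

$$\sum_iS_i\int_0^1\mathbb EJ_r\big(\mathbb E[g\mid\mathcal F_t],\mathbb E[\partial_ig\mid\mathcal F_t]\big)\,dt,$$

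with all expectations conditional on $(S_i)$. By Jensen's inequality, this is at least $\sum_iS_iJ_r(\bar g,a_i)$. Convexity of $\Phi_r$ and $J_r$ now gives

$$s\,\mathbb EJ_r(g,\nabla g)+\mathrm{Ent}_r(g)\ge\sum_i\mathbb E\big[(s+S_i)\bar g^{\,r-2}a_i^2\big].$$

By Cauchy–Schwarz, followed by Hölder's inequality with exponents $1/(2-r)$ and $u$,

$$(\mathbb Ea_i)^2\le\mathbb E\big[(s+S_i)\bar g^{\,r-2}a_i^2\big]\,(\mathbb Eg)^{2-r}\,\|(s+S)^{-1}\|_u .$$

It remains to show that $\rho':=A_r/\|(s+S)^{-1}\|_u$ is at least $\rho+c(1+\rho)^{1-\alpha/2}$.

The reverse Minkowski inequality, (3) and Stirling's formula give $\rho'\ge\rho+A_r/\|S^{-1}\|_u\ge\rho+c$. This suffices for $\rho\le1$.

For $\rho\ge1$, let $Y$ be an independent $\mathrm{Gamma}(u,1)$ variable. By Jensen's inequality,

$$\mathbb E(1+S/s)^{-u}=\mathbb Ee^{-YS/s}=\mathbb Ee^{-(Y/s)^{\alpha/2}}\le\Big(\mathbb Ee^{-u(Y/u)^{\alpha/2}}\Big)^{\rho^{-\alpha/2}}.$$

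We have $\mathbb P(Y\le u/2)\le e^{u/2}2^{-u}\le e^{-u/6}$, and the last integrand is at most $e^{-u/2}$ when $Y>u/2$. The last expectation is therefore at most $1-(1-e^{-u/6})^2$, which is at most $e^{-cu}$ for all $u\ge1$. Thus $\rho'\ge\rho\exp(c\rho^{-\alpha/2})\ge\rho+c\rho^{1-\alpha/2}$. ∎

### A.3 Proof of Lemma 3

Let $\mathsf s$ be minus the logarithmic gradient of the density of $\xi$. Then

$$\nabla g_t(y)=\sigma^{-1}\mathbb E[h_t(y+\sigma\xi)\,\mathsf s(\xi)]. \tag{14}$$

So each $g_t$ is $C^1$ with bounded gradient. For $t<k$, the function $h_t$ is Lipschitz, and $|\nabla h_t|\le\Lambda|\nabla g_{t+1}|\circ\psi_{t+1}$ almost everywhere. Since $\theta_t$ has a density,

$$I_t\le\mathbb EJ_r(h_t(\theta_t),\nabla h_t(\theta_t))\le\Lambda^2I_{t+1}. \tag{15}$$

Put $\beta=2/\alpha$. For $\varepsilon\in(0,1]$ to be chosen, let

$$\rho_t=\varepsilon(j_t-1)^\beta,\qquad\rho_t'=\rho_t+c_0(1+\rho_t)^{1-1/\beta}.$$

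Apply (4) to $h_t(y_t+\sigma\,\cdot)$ and average over $y_t$:

$$\rho_t'I_t\le\Lambda^2\rho_tI_{t+1}+\frac{A_r}{\sigma^2}\Big(\mathbb E\Phi_r(h_t(\theta_t))-\mathbb E\Phi_r(h_{t-1}(\theta_{t-1}))\Big). \tag{16}$$

At $t=k$ we have $\rho_k=0$, so the first term on the right is absent. In that case the inequality extends from Lipschitz to measurable $h$ by (14) and bounded approximation.

We have $1+\rho_t\ge\varepsilon(j_t/2)^\beta$ and $\rho_t\ge\varepsilon(j_t^\beta-\beta j_t^{\beta-1})$. Choose $\varepsilon$ so that $c_02^{1-\beta}\varepsilon^{-1/\beta}\ge\beta+2$. Using also $j_{t-1}-1\le j_t\le N$, we obtain

$$\rho_t'\ge\varepsilon(j_t^\beta+2j_t^{\beta-1}),\qquad\Lambda^2\rho_{t-1}\le\varepsilon(j_t^\beta+j_t^{\beta-1}).$$

Sum (16) from any $t_0$ to $k$. The entropy terms telescope, and their sum is at most $\mathcal E$ by Jensen's inequality. Hence

$$j_{t_0}^\beta I_{t_0}+\sum_{t\ge t_0}j_t^{\beta-1}I_t\le\mathcal E/\varepsilon .$$

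This proves (6) without the factor $\lambda_t^2$. When $\Lambda<1$, that factor is obtained by first applying (15) exactly $\lfloor j_t/2\rfloor$ times.

For (7), start the recursion at step $t$ with the constant map $y_t=y$, so that $\mathbb Eh(\theta_k)=g_t(y)$. For coordinatewise noise, use (6) with $\mathrm{Ent}_1(h(\theta_k))\le\ell g_t(y)$. Otherwise take $r=1+1/\ell$, for which $A_r=\ell^{2/\alpha-1}$ and

$$\mathrm{Ent}_r(h(\theta_k))\le\ell\,\mathbb Eh(\theta_k)^r\le e\ell\,g_t(y)^r .$$

In both cases, (6) gives (7). ∎

### A.4 Proofs of Theorem 4 and Corollary 5

Run (5) with the $\Lambda$-Lipschitz maps $(1-s)\psi_t+s\hat\psi_t$, and let $\mu_s$ be the law of the output. Write $w_t=(\hat\psi_t-\psi_t)(\theta_{t-1})$.

The logarithmic $s$-derivative of the path density is $\sigma^{-1}\sum_t\langle w_t,\mathsf s(\xi_t)\rangle$, which is bounded. We may therefore differentiate under the integral. The score of $\mu_s$ is

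$$Z=\sum_tZ_t,\qquad Z_t=\sigma^{-1}\mathbb E[\langle w_t,\mathsf s(\xi_t)\rangle\mid\theta_k].$$

Each $Z_t$ is bounded and centered. Write $h$ for $h(\theta_k)$. By (14), Cauchy–Schwarz and the concavity of $x^{2-r}$,

$$|\mathbb E[hZ_t]|=|\mathbb E\langle w_t,\nabla g_t(y_t)\rangle|\le\Delta_t\,\mathbb E|\nabla g_t(y_t)|\le\Delta_t\sqrt{I_t\,(\mathbb Eh)^{2-r}}. \tag{17}$$

For a set $\mathcal T$ of steps, put $Z_{\mathcal T}=\sum_{t\in\mathcal T}Z_t$. Define $\kappa_{\mathcal T}$ by restricting the sums in (8) to $\mathcal T$. Sum (17) over $\mathcal T$, and use either the first bound of (6) with Cauchy–Schwarz or the second bound term by term. This gives

$$|\mathbb E[hZ_{\mathcal T}]|\le C\kappa_{\mathcal T}\sqrt{A_r(\mathbb Eh)^{2-r}\,\mathrm{Ent}_r(h)}. \tag{18}$$

*Part (a).* Take $r=1$ and $h=e^{\lambda Z_{\mathcal T}}/\mathbb Ee^{\lambda Z_{\mathcal T}}$. With $H=\mathrm{Ent}_1(h)$,

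$$\log\mathbb Ee^{\lambda Z_{\mathcal T}}=\lambda\mathbb E[hZ_{\mathcal T}]-H\le C|\lambda|\kappa_{\mathcal T}\sqrt H-H\le C\lambda^2\kappa_{\mathcal T}^2 \tag{19}$$

for every real $\lambda$. Apply Lemma 1 with $\mathcal T=\{1,\dots,k\}$.

*Part (b).* Take $r=1+1/u$ with $u\ge1$. Since $\mathrm{Ent}_r(h)\le u\,\mathbb Eh^r$, (18) gives $|\mathbb E[hZ]|\le C\kappa u^{1/\alpha}\|h\|_r$. Duality, applied to the positive and negative parts of $Z$, yields

$$\|Z\|_{u+1}\le C\kappa u^{1/\alpha}\le C\kappa u .$$

Expanding the exponential gives $\log\mathbb Ee^{\lambda Z}\le C\lambda^2\kappa^2$ for $|\lambda|\kappa\le c$. Apply Lemma 1. ∎

*Corollary 5.* Take $\eta=T/k$. The Euler map $\psi=\mathrm{id}+\eta\mathsf b$ is $\Lambda$-Lipschitz with $\Lambda^2=1+2\eta\lambda+\eta^2\mathrm{Lip}(\mathsf b)^2$. Thus $\eta N\to1/(2\lambda)$ as $k\to\infty$.

Apply Theorem 4(a), taking the two first maps to be the constants $\psi(x)$ and $\psi(y)$, and all later maps equal to $\psi$. The Euler scheme converges almost surely, by Gronwall's inequality along each càdlàg noise path. Lower semicontinuity gives

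$$R_q\big(P_T(x,\cdot)\,\|\,P_T(y,\cdot)\big)\le\frac{Cq|x-y|^2}{\sigma_0^2\min(T,1/\lambda)^{2/\alpha}}.$$

For $q=p/(p-1)$, Hölder's inequality gives $(P_Th(x))^p\le P_T(h^p)(y)\,e^{R_q}$. ∎

### A.5 Proof of Lemma 6

Here $N=1/(3\eta L)$ and $\sigma N^{1/\alpha}=3^{-1/\alpha}\varsigma$. Applying (7) to $1+h$ gives

$$\|\nabla g_t\|_\infty\le C/(\sigma j_t^{1/\alpha}). \tag{20}$$

Since $\eta N\le\tau$, this proves the lemma when $k-t+1<\lceil N\rceil$.

The assumptions imply

$$|\psi_t(x)-\psi_t(x')|^2\le(1-\eta m)|x-x'|^2+2\eta K. \tag{21}$$

Let $Q$ be the kernel of any $k_0=\lceil2/(\eta m)\rceil$ consecutive steps, and note that $\lceil N\rceil\le k_0\le3/(\eta m)$. Put $R=\varsigma+\sqrt{2K/m}$. By (21), two copies driven by the same noise end within distance $|x-x'|/2+R$.

Next suppose $|x-x'|\le4R$ and $Q(x,E)\ge1/2$. Applying (7) to $e^{-\ell}+(1-e^{-\ell})\mathbf 1_E$ gives

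$$e^{-\ell}+Q(x',E)\ge\tfrac12\exp(-C\ell^\nu R/\varsigma).$$

Take $\ell$ to be a large multiple of $(R/\varsigma)^{1/(1-\nu)}$, so that the right side is at least $2e^{-\ell}$. With $p_0=e^{-\ell}\le1/2$, we conclude that

$$\mathrm{TV}(Q(x,\cdot),Q(x',\cdot))\le1-p_0\qquad\text{whenever }|x-x'|\le4R .$$

Put $\gamma=p_0/(2R)$. For bounded measurable $u$, define

$$[u]=\sup_{x,x'}\frac{|u(x)-u(x')|}{1+\gamma|x-x'|}.$$

Suppose $[u]\le1$. Then $u_1(x)=\inf_y\{u(y)+\gamma|x-y|\}$ is $\gamma$-Lipschitz, and $u_2=u-u_1$ takes values in $[0,1]$. Use the common-noise coupling for $u_1$ and the total variation bound for $u_2$. With $z=\gamma|x-x'|$, this gives

$$|Qu(x)-Qu(x')|\le\begin{cases}1-p_0/2+z/2,&z\le2p_0,\\1+3z/4,&z>2p_0.\end{cases}$$

Both expressions are at most $(1-p_0/6)(1+z)$. By homogeneity, $[Qu]\le(1-p_0/6)[u]$.

Now suppose $t'=t+\lceil N\rceil-1\le k$. All the functions $h_1,\dots,h_k$ take values in $[0,1]$, so

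$$[h_{t'}]\le\varepsilon:=(1-p_0/6)^{\lfloor(k-t')/k_0\rfloor}\le Ce^{-p_0m\eta(k-t+1)/18}.$$

Decompose $h_{t'}=\varepsilon(u_1+u_2)$ as above. The first part contributes at most $\varepsilon\gamma\Lambda^N\le C\varepsilon/\varsigma$ to the Lipschitz constant of $g_t$. The second contributes at most $C\varepsilon/\varsigma$, by (20) with final time $t'$. Choosing $C_1$ so that $\tau\ge18/(mp_0)$ finishes the proof. ∎

### A.6 Proof of Theorem 7

The gradient maps on neighboring datasets differ by at most $\Delta_t=\eta G/n$.

For (a), take $\Lambda^2=1+3\eta L$ and the first expression in (8). The claim follows from

$$\sum_tj_t^{1-2/\alpha}\le Ck^{2-2/\alpha}+k(3\eta L)^{2/\alpha-1}.$$

For (b), take $\Lambda=1-\eta m$ and the second expression. The claim follows from

$$\sum_{j=1}^ke^{-\eta m(j-1)/2}j^{-1/\alpha}\le C\min\big(k,1/(\eta m)\big)^{1-1/\alpha}. \tag{22}$$

For other partitions, use Theorem 4(b) in place of Theorem 4(a).

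For (c), use the interpolation of Appendix A.4. Fix $u\ge1$, and let $\mathcal T$ consist of the steps with $\eta(k-t+1)\le\tau u$. Since $\tau L\ge1$, the computation in (a) gives $\kappa_{\mathcal T}^2\le C\zeta^2u$. By (19),

$$\mathbb P(|Z_{\mathcal T}|>\zeta u)\le2e^{-cu}.$$

The remaining steps have $j_t=N$. Also, $\mathbb E|Z_t|\le2\sup_{0\le h\le1}|\mathbb E[hZ_t]|$. The first inequality in (17) and Lemma 6 therefore give

$$\mathbb E|Z-Z_{\mathcal T}|\le\frac{C\eta G}{n\varsigma}\sum_{j>\tau u/\eta}e^{-\eta j/\tau}\le C\zeta e^{-u}.$$

By Markov's inequality, $\mathbb P(|Z|>2\zeta u)\le Ce^{-cu}$ for all $u\ge1$. Since $Z$ is centered, $\log\mathbb Ee^{\lambda Z}\le C\lambda^2\zeta^2$ for $|\lambda|\zeta\le c$. Apply Lemma 1. ∎

### A.7 Proof of Corollary 8

Let $W_t=\sigma\sum_{i\le t}\xi_i$ and $U_t=\theta_t-W_t$, so that $U_{t+1}=U_t-\eta\nabla F(\theta_t)$. Since $|a|\le\|a\|_\alpha\le1$, we have $|\nabla F|\le1$ and may take $G=2$. For $|\vartheta|\le D$, convexity gives

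$$|U_{t+1}-\vartheta|^2\le|U_t-\vartheta|^2-2\eta\big(F(\theta_t)-F(\vartheta+W_t)\big)+\eta^2 .$$

Each $\langle a_i,W_t\rangle$ is stable with scale at most $\sigma_0T^{1/\alpha}$. Hence $\mathbb EF(\vartheta+W_t)\le F(\vartheta)+C\sigma_0T^{1/\alpha}$. Summing over $t$,

$$\mathbb EF(\bar\theta)-F(\vartheta)\le\frac{D^2}{2T}+\frac\eta2+C\sigma_0T^{1/\alpha}.$$

By Theorem 7(b) with $m=0$ and quasi-convexity, $\sigma_0=CT^{1-1/\alpha}/(n\kappa)$ gives the required privacy. Take $T=D\sqrt{n\kappa}$, and take $k$ large enough that $\eta\le\min\{1/(3L),D/\sqrt{n\kappa}\}$. ∎

### A.8 Proof of Proposition 9

In (a) and (c), start from $0$. Compare the dataset of $n$ zeros with the dataset in which one record equals $1$.

*Part (a).* Let $f(\theta,x)=\frac m2|\theta|^2-xGd^{-1/2}\sum_i\theta^i$, and put $\Sigma=\sum_{j=0}^{k-1}(1-\eta m)^j$. Then $\Sigma\ge c\min(k,1/(\eta m))$.

Both outputs have independent stable coordinates with the same scale, which is at most $\sigma\Sigma^{1/\alpha}$. Their centers differ by $\eta G\Sigma/(n\sqrt d)$ in each coordinate. Since $\varphi'/\varphi$ is bounded, a Taylor expansion gives

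$$R_q(\varphi(\cdot-v)\|\varphi)=\Big(\frac q2\int\frac{(\varphi')^2}{\varphi}+o(1)\Big)v^2\qquad(v\to0).$$

By additivity,

$$\lim_{d\to\infty}R_q\ge cq\Big(\frac{\eta G}{n\sigma}\Big)^2\Sigma^{2-2/\alpha}\ge\frac{cqG^2}{n^2\sigma_0^2}\min(T,1/m)^{2-2/\alpha}.$$

*Part (b).* Retain the first coordinate and the average of the squares of the others. As $d\to\infty$, this pair converges in law to $(\sqrt{2S}\,\mathsf N_1+v,2S)$ or to $(\sqrt{2S}\,\mathsf N_1,2S)$. Data processing and lower semicontinuity give

$$\bar R_q\ge\frac1{q-1}\log\mathbb E\exp\Big(\frac{q(q-1)v^2}{4S}\Big).$$

By (3), $1/S$ is unbounded, so the right side divided by $q$ tends to infinity. If $\alpha<1$, then (3) shows that the power series of $\mathbb Ee^{\lambda/S}$ diverges for every $\lambda>0$.

*Part (c).* Let $f(\theta,x)=\frac xd\sum_i\cos(\sqrt d\,\theta^i)$. The coordinates evolve independently, and $\sigma\sqrt d=1$. After multiplication by $\sqrt d$, one coordinate follows

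$$z_t=z_{t-1}+\xi_t^1,\qquad\hat z_t=\hat z_{t-1}+\varepsilon\sin\hat z_{t-1}+\xi_t^1,\qquad\varepsilon=\eta/n\le1 .$$

We have $\mathbb E\cos(y+\xi^1)=e^{-1}\cos y$ and $\cos(y+\varepsilon\sin y)\le\cos y-\frac\varepsilon2\sin^2y$. Thus $D_t=\mathbb E\cos z_t-\mathbb E\cos\hat z_t$ satisfies $D_0=0$ and

$$D_t\ge e^{-1}\Big(D_{t-1}+\frac\varepsilon2\,\mathbb E\sin^2\hat z_{t-1}\Big).$$

For $t\ge1$, we have $\mathbb E\cos2\hat z_t\le e^{-2^\alpha}$, so $\mathbb E\sin^2\hat z_t\ge(1-e^{-1})/2$. It follows that $D_k\ge c\varepsilon$ for $k\ge2$. Pinsker's inequality and additivity give $R_q\ge cd\varepsilon^2=c\,d^{1-\alpha}/n^2$. ∎

## B Proof of the Result of Section 5

Let $X$ and $\hat X$ differ at index $i$. Given $h$, let $\hat g_t$ be the function $g_t$ for the dataset $\hat X$, averaged over the batches after step $t$. Averaging preserves Lipschitz bounds on a function and on its logarithm. Hence (7) and Lemma 6 apply to $\hat g_t$.

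Write $\psi_\Omega$ and $\hat\psi_\Omega$ for the gradient maps of a batch $\Omega$, and define

$$U_t(\theta)=\mathbb E_\Omega\,\hat g_t(\psi_\Omega(\theta)),\qquad\hat U_t(\theta)=\mathbb E_\Omega\,\hat g_t(\hat\psi_\Omega(\theta)).$$

Let $H_t$ be the expectation of $h$ at the output when the first $t$ steps use $X$ and the rest use $\hat X$. Then $H_t=\mathbb EU_t(\theta_{t-1})$ and $H_{t-1}=\mathbb E\hat U_t(\theta_{t-1})$.

*Parts (a) and (b).* Take $h=\delta+\mathbf 1_E$, so that $\sup h\le e^\ell\inf h$. Put $M_t=\|\nabla\log\hat g_t\|_\infty$ and $\varepsilon_t=\eta GM_t/b$. By (7) and the condition on $b\sigma$, we have $\varepsilon_t\le1$.

Fix $\theta$. Let $A$ and $\hat A$ be the expectations defining $U_t$ and $\hat U_t$, conditioned on $i\in\Omega$. Let $A_0$ be their common value conditioned on $i\notin\Omega$, with $A_0=A$ if $b=n$.

Replacing $\hat x_i$ by $x_i$ moves the gradient step by at most $\eta G/b$. So does replacing the index $i$ by a uniform index outside the batch. Hence $\hat A\le e^{\varepsilon_t}\min(A,A_0)$, and

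$$\hat U_t-U_t=\frac bn(\hat A-A)\le\frac bn(e^{\varepsilon_t}-1)\min(A,A_0)\le\frac{2\eta GM_t}n\,U_t .$$

Therefore $H_0\le e^\epsilon H_k$ for any $\epsilon\ge\frac{2\eta G}n\sum_tM_t$. This means

$$\mathbb P(\hat\theta_k\in E)\le e^\epsilon\,\mathbb P(\theta_k\in E)+(e^\epsilon-1)\delta,$$

and $e^\epsilon-1\le1$ when $\epsilon\le1/2$.

Part (a) now follows from (7) and (22). For part (b), apply (7) to the steps with $\eta(k-t+1)\le\tau\ell$. Their contribution to $\epsilon$ is at most

$$\frac{CG\ell^\nu}{n\varsigma}\Big(\frac1L+\tau\ell\Big)\le C\zeta\ell^{1+\nu}.$$

For the other steps, use $M_t\le\delta^{-1}\|\nabla\hat g_t\|_\infty$ and Lemma 6. They contribute at most $C\zeta e^{-\ell}/\delta\le C\zeta$.

*Part (c).* Take $h=\mathbf 1_E$. The two maps differ only when $i\in\Omega$, so

$$|H_t-H_{t-1}|\le\frac{\eta G}n\,\|\nabla\hat g_t\|_\infty\,\mathbb E(1+|\theta_{t-1}|).$$

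Summing with Lemma 6 gives $\mathrm{TV}(\theta_k,\hat\theta_k)\le C\zeta\sup_t\mathbb E(1+|\theta_t|)$.

To bound this moment, let $Y_0=0$ and $Y_t=(1-\eta L)Y_{t-1}+\sigma\xi_t$. By stability, $\mathbb E|Y_t|\le\varsigma\,\mathbb E|\xi|$. The difference $V_t=\theta_t-Y_t$ satisfies

$$|V_t|\le|\psi_{\Omega_t}(V_{t-1})-\psi_{\Omega_t}(0)|+\eta B+2\eta L|Y_{t-1}| .$$

Let $R'=2\sqrt{K/m}$. By (21), the first term is at most $\max\{R',(1-\eta m/4)|V_{t-1}|\}$. Thus

$$(|V_t|-R')_+\le(1-\eta m/4)(|V_{t-1}|-R')_++\eta B+2\eta L|Y_{t-1}| .$$

Taking expectations and iterating,

$$\sup_t\mathbb E|\theta_t|\le\mathbb E|\theta_0|+R'+\frac{4B+9L\varsigma\,\mathbb E|\xi|}m .$$

Finally, split each coordinate of $\xi$ at the level $z=d^{1/\alpha}$. By (2), $\mathbb E|\xi|\le C\sqrt{dz^{2-\alpha}}+Cdz^{1-\alpha}\le Cd^{1/\alpha}$. For a single block, $\mathbb E|\xi|\le\sqrt d\,\mathbb E\sqrt{2S}\le C\sqrt d$. ∎

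## C Technical Lemma

*Proof of Lemma 1.* Let $h$ be bounded and measurable with $\inf h>0$. Set

$$p_s=1+\frac s{q-1},\qquad u_s=h^{p_s},\qquad\chi(s)=\frac1{p_s}\log\mu_s(u_s).$$

Taking entropies under $\mu_s$, we have

$$\chi'(s)=\frac1{p_s\,\mu_s(u_s)}\Big(\frac{\mathrm{Ent}_1(u_s)}{\lambda}+\mu_s(u_sZ^s)\Big),\qquad\lambda=(q-1)p_s\le q .$$

The variational inequality for entropy gives

$$-\lambda\mu_s(u_sZ^s)\le\mathrm{Ent}_1(u_s)+\lambda^2\kappa^2\mu_s(u_s).$$

Hence $\chi'\ge-(q-1)\kappa^2$, and so $\mu_0(h)\le e^{(q-1)\kappa^2}\|h\|_{L^{q/(q-1)}(\mu_1)}$. By duality, $\|d\mu_0/d\mu_1\|_{L^q(\mu_1)}\le e^{(q-1)\kappa^2}$, which is the claim. ∎
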